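# Risk Assessment of Stealthy Attacks by a Single Separation Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short proof of the main theorem of Anand, Teixeira and Ahlén: the maximum expected loss from an attack that is stealthy for finitely many sampled systems equals the value of a semidefinite program. The original proof takes the multipliers from an infinite-dimensional S-procedure and the storage matrix from dissipativity theory. We use neither. We replace the state equation by a quadratic penalty, which makes the next state a free variable. One separating hyperplane in a finite-dimensional space then gives the multipliers and the storage matrix together. The argument needs only stability, and it covers unbounded risk. Finally, we show that the program attains its value under controllability, and we give an example in which it does not.

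## I. Introduction

An operator who wants to protect a control system needs to know how much damage an undetected attack can do. For a known system, this is measured by the output-to-output gain [2]. For an uncertain system, Anand, Teixeira and Ahlén [1] sample the uncertainty and maximize the average damage over attacks that are stealthy for every sample. Their main theorem [1, Theorem 4.4] says that this infinite-dimensional, non-convex problem has the same value as a semidefinite program (SDP). Three lines of work bear on its proof.

Firstly, the proof in [1] combines two substantial results. The S-procedure in Hilbert space [3, Theorem 4.3.1], see also [4], gives the multipliers. A dissipativity theorem [5, Proposition 2], in the tradition of [6], then gives the storage matrix. The recent continuous-time study [7] uses the same two stages and assumes controllability.

Secondly, Rantzer [8] proves the Kalman–Yakubovich–Popov lemma by finite-dimensional separation. He uses the fact that matrices with equal Gram matrices differ by a unitary factor, which he diagonalizes. Building on this idea, [9] and [10] describe the Gram matrices of trajectories by a semidefinite cone. That description, followed by SDP duality, is the shortest earlier route to such theorems that we know, but it has two costs. It rests on an approximation lemma for which the authors of [10] ask for a simpler proof. It also needs strict feasibility, which [10] obtains from a constraint on the input energy or from controllability. Here the attack energy is unconstrained, and the stacked system may be uncontrollable even when each sample is controllable.

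Thirdly, several devices that we use have appeared separately. Van Scoy and Lessard [11] generate worst-case trajectories from powers of an orthogonal matrix, under a technical condition. Our separation step is a version, with several multipliers, of the standard argument found in [12, Theorem 1]. Our penalty amounts to adding an expensive input in every state direction, as in the regularization used for the strict bounded real lemma [13], [14].

What is new here is the way these devices are combined with the Gram matrix fact from [8]. Once the state equation is a penalty, any state can be joined to the origin in one step. Pieces of trajectories can then be concatenated at an exactly known cost, and the separating hyperplane cannot be degenerate. Our contributions are as follows.

1. We prove [1, Theorem 4.4] with no added hypothesis. Beyond elementary linear algebra, the only result we import is the finite-dimensional separating hyperplane theorem. We need no weak limits, optimal control problem, frequency decomposition or constraint qualification.
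2. We show that the SDP attains a finite value when the stacked system is controllable, and that it need not do so under the assumptions of [1] alone.

Sections II and III recall the model and the problem. Section IV presents the results, Section V gives an example, and Section VI concludes.

*Notation:* The Euclidean norm and its induced matrix norm are written $|\cdot|$. Signals are indexed by $k=0,1,\dots$, and $\|w\|^2\triangleq\sum_k|w[k]|^2$. The space $\ell_{2e}$ contains all signals, and $\ell_2$ those with $\|w\|<\infty$. We write $x[\infty]=0$ for $x[k]\to0$. A tuple of vectors stands for the stacked column vector. The real symmetric $n\times n$ matrices form the space $\mathbb S^n$, the $j$th coordinate vector is $e_j$, and $\mathbf 1$ is the vector of ones. Vector inequalities are entrywise, and $\inf\emptyset=+\infty$.

## II. Problem background

### A. Data injection attack scenario

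Fix $N$ samples of the uncertainty ($N_2$ in [1]). For sample $i$, the process, controller and detector form the closed-loop system

$$
\begin{aligned}
x_i[k+1]&=A_{cl,i}\,x_i[k]+B_{cl,i}\,a[k],\\
y_{p,i}[k]&=C_{p,i}\,x_i[k]+D_{p,i}\,a[k],\\
y_{r,i}[k]&=C_{r,i}\,x_i[k]+D_{r,i}\,a[k].
\end{aligned}\tag{1}
$$

The attack $a[k]\in\mathbb R^{n_a}$ is common to all samples. The damage is the energy of the performance output $y_{p,i}$. An alarm is raised if the energy of the residue $y_{r,i}$, which has $n_r$ components, exceeds one.

**Assumption 2.1.** The eigenvalues of every $A_{cl,i}$ lie in the open unit disk. ◁

**Assumption 2.2.** Every sample starts from $x_i[0]=0$. ◁

In [1] the input matrices are also assumed to have full column rank. We do not need this.

### B. The stacked system

Let $x\triangleq(x_1,\dots,x_N)\in\mathbb R^n$ and $w\triangleq(x,a)$. Let $\bar A,\bar C_p,\bar C_r$ be block diagonal with blocks $A_{cl,i},C_{p,i},C_{r,i}$. Let $\bar B,\bar D_p,\bar D_r$ be the vertical stacks of $B_{cl,i},D_{p,i},D_{r,i}$. Then

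$$
x[k+1]=\bar Ax[k]+\bar Ba[k],\qquad x[0]=0.\tag{2}
$$

Put $H_0\triangleq N^{-1/2}[\bar C_p\ \ \bar D_p]$. For $i=1,\dots,N$, let $H_i$ be the $i$th block row of $[\bar C_r\ \ \bar D_r]$. Along (2),

$$
\|H_0w\|^2=\frac1N\sum_{i=1}^N\|y_{p,i}\|^2,\qquad H_iw=y_{r,i}.
$$

For any signal $w$, we write $\nu(w)\triangleq\max_{1\le i\le N}\|H_iw\|$.

## III. Problem formulation

The adversary of [1] must avoid an alarm in every sample and must let every state return to zero.

**Definition 3.1 (Sampled maximum expected loss).** An attack $a\in\ell_{2e}$ is *admissible* if the solution of (2) satisfies $\nu(w)\le1$ and $x[\infty]=0$. The risk is

$$
\gamma_{RA}\triangleq\sup\big\{\|H_0w\|^2 : a\text{ is admissible}\big\}\in[0,\infty].\tag{3}
$$

◁

This is problem (10) of [1]. The conditioning in its objective has no effect, because the conditioning event is imposed as a constraint for every sample. Our task is to express (3) as an SDP.

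## IV. Risk assessment for a bounded-rational adversary

### A. Removing the state equation

We work with signals that need not satisfy (2).

**Definition 4.1 (Loop).** A *loop* is any finitely supported signal $w=(x,a)$ with $x[0]=0$. Its *steps* are the triples $z[k]\triangleq(x[k],a[k],x[k+1])$. Its *defect* is $d[k]\triangleq x[k+1]-\bar Ax[k]-\bar Ba[k]$. ◁

A bound on the risk extends to all loops if we charge enough for the defect.

**Lemma 4.1.** Let $\gamma_{RA}<t<\infty$. There is $\rho>0$ such that every loop satisfies

$$
\|H_0w\|^2\le t\,\nu(w)^2+\rho\|d\|^2.\tag{4}
$$

*Proof.* Put $g\triangleq\sqrt{\gamma_{RA}}$. Given a loop $w=(x,a)$, let $\hat w=(\hat x,a)$ solve (2) with the same attack. By stability, $\hat w\in\ell_2$. Thus $a/\sigma$ is admissible for every $\sigma>\nu(\hat w)$, and so $\|H_0\hat w\|\le g\,\nu(\hat w)$.

Since $x[k]-\hat x[k]=\sum_{l<k}\bar A^{l}d[k-1-l]$, we have $\|H_i(w-\hat w)\|\le c\|d\|$ for $i=0,\dots,N$, where $c\triangleq\max_{0\le i\le N}|H_i|\sum_{l\ge0}|\bar A^l|<\infty$. The triangle and Cauchy–Schwarz inequalities now give

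$$
\|H_0w\|^2\le\big(g\,\nu(w)+(1+g)c\|d\|\big)^2
\le\Big(\frac{g^2}{t}+\frac{(1+g)^2c^2}{\rho}\Big)\big(t\,\nu(w)^2+\rho\|d\|^2\big).
$$

As $g^2<t$, the first factor on the right is at most one for large $\rho$. ∎

The next result turns an inequality along loops into an inequality for a single step. No dynamical system appears in it.

**Theorem 4.2.** Let $q_1,\dots,q_N$ be real quadratic forms in $z=(x,a,x^+)\in\mathbb R^n\times\mathbb R^{n_a}\times\mathbb R^n$. Suppose that no loop has $\sum_kq_i(z[k])>0$ for all $i$ simultaneously. Then there are $P\in\mathbb S^n$ and $\lambda\ge0$ with $\mathbf 1^T\lambda=1$ such that

$$
(x^+)^TPx^+-x^TPx+\sum_{i=1}^N\lambda_iq_i(z)\le0\qquad\text{for all }z.\tag{5}
$$

*Proof.* Given in Appendix A.1. ∎

For $N=1$, this is a quadratic analogue of the familiar fact that a weighted directed graph without positive cycles has a potential.

### B. Risk assessment

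We can now state the main theorem of [1].

**Theorem 4.3 ([1, Theorem 4.4]).** Under Assumptions 2.1 and 2.2, the risk $\gamma_{RA}$, finite or not, equals the value of the SDP

$$
\inf_{\gamma\ge0,\;P\in\mathbb S^n}\ \mathbf 1^T\gamma
\qquad\text{s.t.}\qquad
\begin{bmatrix}\bar A^TP\bar A-P&\bar A^TP\bar B\\ \bar B^TP\bar A&\bar B^TP\bar B\end{bmatrix}+\Psi(\gamma)\preceq0,\tag{6}
$$

where $\Gamma(\gamma)\triangleq\operatorname{diag}(\gamma_1I_{n_r},\dots,\gamma_NI_{n_r})$ and

$$
\Psi(\gamma)\triangleq\frac1N\begin{bmatrix}\bar C_p^T\\ \bar D_p^T\end{bmatrix}\begin{bmatrix}\bar C_p&\bar D_p\end{bmatrix}
-\begin{bmatrix}\bar C_r^T\\ \bar D_r^T\end{bmatrix}\Gamma(\gamma)\begin{bmatrix}\bar C_r&\bar D_r\end{bmatrix}.
$$

*Proof.* Given in Appendix A.2. ∎

The statement differs from the printed one in two details. Firstly, [1] prints $\Gamma(\gamma)$ as $I_{n_r}\otimes\operatorname{diag}(\gamma)$. We order the factors so that $\gamma_i$ weights $y_{r,i}$, as it does in the proof there. Secondly, [1] writes "min" for the optimal value. This has to be read as an infimum, since Section V shows that a minimizer may fail to exist. Under the usual extra hypothesis, one does exist.

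**Lemma 4.4 (Attainment).** If $\gamma_{RA}<\infty$ and $(\bar A,\bar B)$ is controllable, then the infimum in (6) is attained.

*Proof.* Given in Appendix A.3. ∎

We will use the constraint of (6) in scalar form. With $V(x)\triangleq x^TPx$, it says that

$$
V(\bar Ax+\bar Ba)-V(x)+|H_0w|^2-\sum_{i=1}^N\gamma_i|H_iw|^2\le0\qquad\text{for all vectors }w=(x,a).\tag{7}
$$

## V. Numerical example

Consider two samples, $\delta_1=1$ and $\delta_2=-1$, of the scalar system

$$
x_i[k+1]=a[k],\qquad y_{p,i}[k]=a[k],\qquad y_{r,i}[k]=a[k]+\delta_ix_i[k].
$$

Both samples are controllable and satisfy Assumptions 2.1–2.3 of [1]. The stacked system is not controllable. The left side of (7) is

$$
V(a,a)-V(x_1,x_2)+a^2-\gamma_1(a+x_1)^2-\gamma_2(a-x_2)^2.\tag{8}
$$

The single pulse $a[0]=1/\sqrt2$ is admissible and causes the loss $1/2$. For any $t>1/2$, choose $\gamma_1=\gamma_2=t/2$ and

$$
V(x_1,x_2)=-\frac t2\,(x_1^2+x_2^2)+\frac{t^2}{4(2t-1)}\,(x_1-x_2)^2.
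$$

Then (8) equals $-(2t-1)\big(a+\frac{t(x_1-x_2)}{2(2t-1)}\big)^2\le0$. Hence (3) and (6) both have the value $1/2$.

Next, suppose that a feasible point has $\gamma_1+\gamma_2=1/2$. The coefficient of $a^2$ in (8) is $V(1,1)+1/2$, and it must be nonpositive. Evaluating (8) at $a=0$, $x=(1,1)$ shows that it is also nonnegative. Thus (8) is affine in $a$, and being nonpositive it cannot depend on $a$. Its term $2a(\gamma_2x_2-\gamma_1x_1)$ therefore vanishes identically. This forces $\gamma=0$, a contradiction. So the infimum is not attained.

## VI. Conclusion and future work

We proved that the sampled risk equals the value of an SDP using one perturbation estimate, one explicit loop and one separating hyperplane. Controllability is used only to guarantee a minimizer. The argument relies on joining any state to the origin in a single time step, and a continuous-time counterpart is left for future work.

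## Appendix

### A.1. Proof of Theorem 4.2

We first record two standard facts.

**Separation** [15, Section 2.5.1]. If $\mathcal K$ and $\mathcal O$ are disjoint nonempty convex subsets of a finite-dimensional real vector space, there are a nonzero linear functional $f$ and a number $\alpha$ such that $f\le\alpha$ on $\mathcal K$ and $f\ge\alpha$ on $\mathcal O$.

**Equal Gram matrices** (as used in [8]). If $X,Y\in\mathbb R^{n\times r}$ and $XX^T=YY^T$, then $Y=XU$ for an orthogonal matrix $U$. Indeed, $|X^Tv|=|Y^Tv|$ for all $v$, so $X^Tv\mapsto Y^Tv$ is a well-defined linear isometry between subspaces of $\mathbb R^r$. Take $U^T$ to be an orthogonal extension of it.

*Proof of Theorem 4.2.* Write $q\triangleq(q_1,\dots,q_N)$. Let $\mathcal K\subset\mathbb S^n\times\mathbb R^N$ consist of all finite sums of points

$$
\big(x^+(x^+)^T-xx^T,\ q(z)\big),\qquad z=(x,a,x^+).
$$

These points are homogeneous of degree two in $z$, so $\mathcal K$ is a convex cone. Let $\mathcal O\triangleq\{0\}\times(0,\infty)^N$.

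*Step 1 [The sets $\mathcal K$ and $\mathcal O$ are disjoint].* For a matrix $Z$, let $q(Z)$ be the sum of $q$ over its columns. If $Q_i$ is the matrix of $q_i$, then $q_i(Z)=\operatorname{tr}(Q_iZZ^T)$. Hence

$$
q(ZU)=q(Z)\qquad\text{for every orthogonal }U.\tag{9}
$$

Suppose that a sum of $r$ of the above points lies in $\mathcal O$. Take their triples as the columns of a matrix $Z$, with block rows $X,M,X^+$. Then $q(Z)>0$ and $X^+(X^+)^T=XX^T$, so $X^+=XU$ with $U$ orthogonal.

The triple $ZU^ke_j$ is therefore a step from the state $XU^ke_j$ to the state $XU^{k+1}e_j$. For any integer $L\ge1$, the steps

$$
(0,0,Xe_j),\quad Ze_j,\quad ZUe_j,\quad\dots,\quad ZU^{L-1}e_j,\quad(XU^Le_j,0,0)\tag{10}
$$

lead from the origin back to the origin, each starting where the previous one ends. Run through (10) for $j=1,\dots,r$ in turn, and then stay at zero. This is a loop, and by (9),

$$
\sum_kq(z[k])=L\,q(Z)+\sum_{j=1}^r\big(q(0,0,Xe_j)+q(Xe_j,0,0)\big).
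$$

The last sum does not depend on $L$. For large $L$ all $N$ entries are positive, contrary to the hypothesis.

*Step 2 [Separation].* Separate $\mathcal K$ from $\mathcal O$ by a nonzero functional $f(\Delta,s)=\operatorname{tr}(P\Delta)+\lambda^Ts$, with $P\in\mathbb S^n$. The origin lies in the closure of both sets, so $\alpha=0$. Now $f\ge0$ on $\mathcal O$ gives $\lambda\ge0$, and $f\le0$ on $\mathcal K$ gives (5).

If $\lambda=0$, then (5) gives $P\preceq0$ on taking $x=0$, and $P\succeq0$ on taking $x^+=0$. This would make $f$ zero. So $\mathbf 1^T\lambda>0$, and we divide $(P,\lambda)$ by this number. ∎

**Remark A.1.1.** The loop (10) also gives a short proof of the approximation lemma [10, Lemma 1], stated here for real data. Let $W\succeq0$ satisfy $[\bar A\ \ \bar B]W[\bar A\ \ \bar B]^T=[I\ \ 0]W[I\ \ 0]^T$. Let $X,M$ be the block rows of $W^{1/2}$, and put $X^+=\bar AX+\bar BM$, so that $X^+(X^+)^T=XX^T$. The resulting loop has

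$$
\sum_kw[k]w[k]^T=LW+\operatorname{diag}(XX^T,0).
$$

Its defect vanishes outside the $2r$ connecting steps and is bounded independently of $L$. As in Lemma 4.1, the true response to its input $a$ differs from it by $O(1)$ in $\ell_2$. Hence the finitely supported input $a/\sqrt L$ produces the Gram matrix $W+O(L^{-1/2})$, whose input block is exactly that of $W$.

### A.2. Proof of Theorem 4.3

*Step 1 [Every feasible point bounds the risk].* Let $(\gamma,P)$ be feasible and let $a$ be admissible. Summing (7) along (2) gives

$$
\sum_{k<L}|H_0w[k]|^2\le\mathbf 1^T\gamma-V(x[L]).
$$

Since $x[L]\to0$, we obtain $\gamma_{RA}\le\mathbf 1^T\gamma$. In particular, if $\gamma_{RA}=\infty$, then (6) is infeasible and the theorem holds.

*Step 2 [Every number above the risk is a feasible value].* Let $\gamma_{RA}<t<\infty$, and take $\rho$ from Lemma 4.1. With $w=(x,a)$, define

$$
q_i(x,a,x^+)\triangleq|H_0w|^2-t\,|H_iw|^2-\rho\,|x^+-\bar Ax-\bar Ba|^2,\qquad i=1,\dots,N.
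$$

Inequality (4) says that $\min_i\sum_kq_i(z[k])\le0$ for every loop. So Theorem 4.2 provides $P$ and $\lambda$. Setting $x^+=\bar Ax+\bar Ba$ in (5) removes the penalty and leaves (7) with $\gamma=t\lambda$. Thus $(t\lambda,P)$ is feasible with objective value $t$. Letting $t\downarrow\gamma_{RA}$ proves the theorem. ∎

### A.3. Proof of Lemma 4.4

Fix $\xi\in\mathbb R^n$. By controllability, some finitely supported attack gives a solution $w_\xi\in\ell_2$ of (2) with $x[\tau]=\xi$ at some time $\tau$. For any feasible $(\gamma,P)$, sum (7) along this solution, once over $k<\tau$ and once over $k\ge\tau$. The two sums bound $V(\xi)$ and $-V(\xi)$ respectively, and give

$$
|\xi^TP\xi|\le(\mathbf 1^T\gamma)\,\nu(w_\xi)^2.
$$

Taking $\xi=e_j$ and $\xi=e_j+e_l$ bounds every entry of $P$ by a constant times $\mathbf 1^T\gamma$. The feasible points with $\mathbf 1^T\gamma\le\gamma_{RA}+1$ therefore form a compact set, which is nonempty by Theorem 4.3. The objective attains its minimum on this set. ∎
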